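\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,array,hyperref}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Regression from Dependent Observations: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the responses in a logistic or linear regression interact through a network, the data are a single sample from a high-dimensional distribution. Daskalakis, Dikkala and Panageas showed that the coefficients and the strength of the interaction can still be estimated efficiently with error $O_d(1/\sqrt n)$. We give a short, self-contained proof of both of their theorems, for the same estimators and under the same assumptions. The hard step in the existing proofs is strong concavity of the log-pseudolikelihood in the logistic model. We obtain it from one inner product, with the interaction matrix applied to the vector of residuals. The main term of this inner product is large for every configuration of the responses, and the remainder obeys the same elementary variance bound as the gradient.
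\end{abstract}

\section{Introduction}

Regression relates responses $y_1,\dots,y_n$ to covariates $\vec x_1,\dots,\vec x_n\in\R^d$ through an unknown vector $\theta\in\R^d$. In the two textbook models the responses are independent, and
\begin{itemize}
\item in \emph{logistic regression}, $y_i\in\{\pm1\}$ has mean $\tanh(\theta^\top\vec x_i)$;
\item in \emph{linear regression}, $y_i$ is Gaussian with mean $\theta^\top\vec x_i$.
\end{itemize}
Maximum likelihood then has error $O_d(1/\sqrt n)$, because the normalized log-likelihood has a small gradient at the truth and is strongly concave around it. Responses collected on a network influence one another, and both properties then need new proofs.

\subsection{Modeling Dependence}

We work in the two models of Daskalakis, Dikkala and Panageas~\cite{DDP19}. The network is a known symmetric $n\times n$ matrix $A$ with zero diagonal, and an unknown scalar $\beta$ measures its influence. Let $X$ be the matrix with rows $\vec x_i^\top$.
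\begin{itemize}
\item In the \emph{logistic} model, $\vec y\in\{\pm1\}^n$ is an Ising model with
\begin{equation}\label{eq:cond}
\E[y_i\mid\vec y_{-i}]=\tanh\big(\theta^\top\vec x_i+\beta(A\vec y)_i\big).
\end{equation}
\item In the \emph{linear} model, $\vec y\sim\mathcal N\big(X\theta,(D+\beta A)^{-1}\big)$ for a known diagonal matrix $D$.
\end{itemize}
The main results of~\cite{DDP19}, Theorems 3.1 and 4.1 there, say that one sample of $\vec y$ determines $(\theta,\beta)$ up to error $O_d(1/\sqrt n)$, and that logarithmically many steps of projected gradient descent (PGD) reach this accuracy. We prove them as Theorems~\ref{thm:logistic} and~\ref{thm:linear}. The only tail bound we use is Markov's inequality.

\paragraph{Proof Overview:}
In the logistic model the estimator is an ordinary logistic regression of $\vec y$ on the columns of $X$ and the extra column $A\vec y$. The difficulty is to show that this random column stays far from the span of the others.

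The proof in~\cite{DDP19} introduces the projection $F$ onto the orthogonal complement of that span and bounds $\norm{FA\vec y}_2$ from below. This takes a singular value estimate for $FA$, a greedy matching of its rows to its columns, a conditional anti-concentration bound for each row, a separate variance bound for the sum over rows, and the removal of rows with large $\ell_1$ norm.

We need none of these steps. Let $r_i=y_i-\E[y_i\mid\vec y_{-i}]$. We show that $A\vec r$ is nearly orthogonal to the columns of $X$, while its inner product with $A\vec y$ is of order $\mathrm{tr}(A^2)=\norm A_F^2$. Hence $A\vec y$ cannot be close to the span of $X$. This argument, Lemma~\ref{lem:curv}, is our main contribution, and we have not seen it in the literature.

The other savings come from standard tools. In the linear model we keep the overparametrization and the Hessian formula of~\cite{DDP19}, and the Fisher information identity replaces three separate gradient computations. In both models, one application of the contraction principle gives existence, consistency and computability of the estimator.

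\paragraph{Other Related Work:}
Pseudolikelihood is due to Besag~\cite{Besag}, and its analysis from one sample on a general network to Chatterjee~\cite{Cha07}. Our variance bound, Lemma~\ref{lem:var}, is not new. It is the argument of~\cite[Lemmas 3.2 and 3.3]{DDP19}, which goes back to~\cite{Cha07,CD16}, with slightly more general weights, and we include its proof. Deb~\cite{Deb} develops limit theorems for such conditionally centered sums.

Later papers treat more general models, with more machinery. The hypergraph extension in~\cite{DDP20} retains the projection $F$ and the row-by-row anti-concentration, and assumes that $\norm F_\infty$ is bounded. Dagan et al.~\cite{DDDK} condition on subsets of the spins to reduce to Dobrushin's regime. Mukherjee et al.~\cite{MNHBM} use this reduction, with variance lower bounds and concentration inequalities for Ising models, to handle sparse high-dimensional $\theta$. The work~\cite{DDDGK} uses a mean-field approximation and covering numbers to handle general function classes and small $\norm A_F$. Its bound for linear classes has an extra factor $\sqrt{\ln n}$ in the present setting. We do not recover these extensions.

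For a constant external field, curvature bounds were proved by Ghosal and Mukherjee~\cite{GM} when $A$ is nonnegative (see~\cite{MMK} for Potts models), and by Chen, Sen and Wu~\cite{CSW} when $A$ is random. For known interactions of bounded degree, Miles and Bhattacharya~\cite{MB} estimate $\theta$ by conditioning on the complement of an independent set.

\section{Preliminaries}\label{sec:prelim}

For a matrix, $\norm\cdot_2$ is the spectral norm, $\norm\cdot_F$ the Frobenius norm, and $\norm\cdot_\infty$ the largest $\ell_1$ norm of a row. The last is submultiplicative, and it dominates $\norm\cdot_2$ on symmetric matrices. We write $\vec y_{-i}$ for $\vec y$ without its $i$-th coordinate.

Table~\ref{table} collects the assumptions of~\cite{DDP19} that we use. The dimension $d$ and the true parameter $(\theta_0,\beta_0)$ are fixed as $n$ grows, and $O_d(\cdot)$ may depend on them and on the constants in the table. The covariates are deterministic.\footnote{If they are i.i.d.\ subgaussian with a positive definite second moment matrix, the conditions on $X^\top X/n$ hold with probability $1-o(1)$ by the law of large numbers, and the theorems apply conditionally on $X$.}

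\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|}
\hline
&\textbf{Logistic}&\textbf{Linear}\\\hline
$(\theta_0,\beta_0)$&in $(-\Theta,\Theta)^d\times(-B,B)$&in $(-\Theta,\Theta)^d\times(-B,B)$\\\hline
$X$&$|X_{ik}|\le M$, \ $X^\top X/n\succeq\lambda I$&$\lambda I\preceq X^\top X/n\preceq\lambda^{-1}I$\\\hline
$A$&$\norm A_\infty\le1$, \ $\norm A_F^2\ge cn$&$\norm A_2=O(1)$, \ $\norm A_F^2\ge cn$\\\hline
$D$&not applicable&$\rho I\preceq D+\beta A\preceq\rho^{-1}I$ for $|\beta|<B$\\\hline
$AX$&no assumption&$X^\top APAX/n\succeq\lambda I$\\\hline
\end{tabular}
\caption{Assumptions. Here $\Theta,B,M>0$ and $c,\lambda,\rho\in(0,1]$ are constants, $A$ is symmetric with zero diagonal, and $P=I-DX(X^\top D^2X)^{-1}X^\top D$.}
\label{table}
\end{table}

\subsection{A Useful Lemma from Convex Optimization}

Both estimators minimize a random convex function. The following standard fact reduces each theorem to a gradient bound and a Hessian bound. We prove it in Section~\ref{sec:pgd}.

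\begin{lemma}[Gradient and Curvature Suffice]\label{lem:opt}
Let $f$ be a random convex $C^2$ function on an open convex set $\mathcal U$. Let $\BB\subset\mathcal U$ be compact and convex, and let $w_0\in\BB$ be at distance $R>0$ from its boundary. Suppose that, for some $K,\alpha,L>0$,
\begin{enumerate}
\item[(i)] $\E\norm{\nabla f(w_0)}_2^2\le K/n$;
\item[(ii)] with probability at least $1-p$, we have $\alpha I\preceq\nabla^2f\preceq LI$ throughout $\BB$.
\end{enumerate}
Put $p'=p+K/(\alpha^2R^2n)$. With probability at least $1-p'$, the function $f$ has a unique minimizer $\hat w$ on $\mathcal U$, and PGD on $\BB$ with step size $1/L$ is within $1/\sqrt n$ of $\hat w$ after $\lceil(L/\alpha)\ln(\sqrt n\,\mathrm{diam}\,\BB)\rceil$ steps. Moreover, for each $\delta>0$, with probability at least $1-p'-\delta/2$,
\[
\norm{\hat w-w_0}_2\le\frac1\alpha\sqrt{\frac{2K}{\delta n}}.
\]
\end{lemma}

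\section{Logistic Regression with Dependent Data}\label{sec:logistic}

\subsection{The Model}

The conditional means~\eqref{eq:cond} are those of the distribution\footnote{In~\cite{DDP19} the joint law is printed with $\beta$ in place of $\beta/2$, while the conditional laws and the pseudolikelihood are the ones used here. The other convention amounts to doubling $\beta$ and $B$.}
\begin{equation}\label{eq:ising}
\Pr[\vec y=\sigma]\propto\exp\Big(\sigma^\top X\theta+\tfrac\beta2\,\sigma^\top A\sigma\Big),\qquad\sigma\in\{\pm1\}^n.
\end{equation}
The maximum pseudolikelihood estimate (MPLE) $(\hat\theta,\hat\beta)$ maximizes $\prod_i\Pr_{\theta,\beta}[y_i\mid\vec y_{-i}]$ over $\R^{d+1}$. Put $H=B+dM\Theta$.

\begin{theorem}[Logistic Regression]\label{thm:logistic}
Let $\vec y$ be one sample from~\eqref{eq:ising} with parameter $(\theta_0,\beta_0)$, and assume the logistic column of Table~\ref{table}. With probability $1-O_d(1/n)$, the MPLE exists and is unique, and $O_d(\ln n)$ steps of PGD compute it to within $1/\sqrt n$. Given $A\vec y$, each step takes time $O(dn)$. For each $\delta>0$ and all large $n$, with probability at least $1-\delta$,
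\[
\big\|(\hat\theta,\hat\beta)-(\theta_0,\beta_0)\big\|_2\le C\sqrt{\frac d{\delta n}},
\]
where $C$ depends only on $H,M,c,\lambda$.
\end{theorem}

\begin{remark}[Dependence on the Dimension]
The proof gives $C=O(e^{6H}\sqrt{1+B})$ for fixed $M,c,\lambda$. As in~\cite{DDP19}, this is exponential in $d$ in general, and we have not optimized the exponent. We use $H$ only as a bound on $B+|\theta^\top\vec x_i|$ over the convex set in which $\theta$ ranges. If that set is a Euclidean ball on which $\norm\theta_2\max_i\norm{\vec x_i}_2=O(1)$, the same proof gives the error $O(\sqrt{d/n})$ of~\cite[Remark 3.4]{DDP19}.
\end{remark}

\subsection{Analyzing the Pseudolikelihood}

Write $w=(\theta,\beta)$, $w_0=(\theta_0,\beta_0)$, $\BB=[-\Theta,\Theta]^d\times[-B,B]$ and $\vec h(w)=X\theta+\beta A\vec y$. Since $|(A\vec y)_i|\le1$, we have $|h_i(w)|\le H$ on $\BB$. The MPLE minimizes
\[
f(w)=\frac1n\sum_{i=1}^n\Big[\ln\big(2\cosh h_i(w)\big)-y_ih_i(w)\Big].
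\]
Define the \emph{residuals} $r_i=y_i-\tanh h_i(w_0)$. Differentiating, we get for $\vec v=(\vec u,b)\in\R^d\times\R$
\begin{equation}\label{eq:derivs}
\nabla f(w_0)=-\frac1n\big(X^\top\vec r,\ \vec r^\top A\vec y\big),\qquad
\vec v^\top\nabla^2f(w)\,\vec v=\frac1n\sum_{i=1}^n\frac{(X\vec u+bA\vec y)_i^2}{\cosh^2h_i(w)}.
\end{equation}
In particular $f$ is convex. We use three properties of the residuals:
\begin{equation}\label{eq:res}
\E[r_i\mid\vec y_{-i}]=0,\qquad|r_i|\le2,\qquad r_iy_i\ge\tau:=1-\tanh H>0.
\end{equation}
The first is~\eqref{eq:cond}. The last holds for every $\vec y$, because $r_iy_i=1-y_i\tanh h_i(w_0)$.

\subsection{One Variance Bound}

\begin{lemma}[Variance Bound]\label{lem:var}
Fix a matrix $V\in[-M,M]^{n\times d}$ and a symmetric $n\times n$ matrix $W$ with zero diagonal and $\norm W_\infty\le1$. Then
\[
\E\norm{\big(V^\top\vec r,\ \vec r^\top W\vec y\big)}_2^2\le Kn,\qquad\text{where }K=(12+4B)(dM^2+1).
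\]
\end{lemma}

\begin{proof}
Let $\vec g$ be either a column of $V/M$ or the vector $W\vec y$, and regard $S=\vec r^\top\vec g$ as a function of $\vec y$. It suffices to show $\E S^2\le(12+4B)n$. In both cases $|g_j|\le1$, and $g_j$ does not depend on $y_j$.

Flip one coordinate of $\vec y$, and mark the new values with primes. Then $\norm{\vec g-\vec g'}_1\le2$. Since $\tanh$ is $1$-Lipschitz and the columns of $A$ have $\ell_1$ norm at most $1$, also $\norm{\vec r-\vec r'}_1\le2+2B$. Hence
\[
|S-S'|\le|(\vec r-\vec r')^\top\vec g|+|(\vec g-\vec g')^\top\vec r'|\le6+2B.
\]
Let $S_j$ be the value of $S$ when $y_j$ is set to $+1$. The product $g_jS_j$ is a function of $\vec y_{-j}$, so $\E[r_jg_jS_j]=0$ by~\eqref{eq:res}. Therefore
\[
\E S^2=\sum_{j=1}^n\E[r_jg_jS]=\sum_{j=1}^n\E\big[r_jg_j(S-S_j)\big]\le2(6+2B)n.\qedhere
\]
\end{proof}

\subsection{Strong Concavity of the Log-Pseudolikelihood}

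\begin{lemma}[Curvature]\label{lem:curv}
Let $\gamma=\tau c\sqrt\lambda$. With probability at least $1-16K/(\gamma^2n)$, every unit vector $(\vec u,b)\in\R^d\times\R$ satisfies
\[
\norm{X\vec u+bA\vec y}_2\ge\frac\gamma{10}\sqrt n.
\]
\end{lemma}

\begin{proof}
Split $A^2=\Delta+W$ into its diagonal and off-diagonal parts. The diagonal entries are nonnegative and sum to $\norm A_F^2\ge cn$. So by~\eqref{eq:res}, for every $\vec y$,
\begin{equation}\label{eq:diag}
\vec r^\top\Delta\vec y=\sum_{i=1}^n\Delta_{ii}\,r_iy_i\ge\tau cn.
\end{equation}
We have $\norm W_\infty\le\norm A_\infty^2\le1$, and the entries of $AX$ lie in $[-M,M]$. Thus Lemma~\ref{lem:var} applies to
\[
\vec e=\big((AX)^\top\vec r,\ \vec r^\top W\vec y\big),
\]
and by Markov's inequality $\norm{\vec e}_2\le\gamma n/4$ with the stated probability. Assume that this event holds.

Take a unit vector $(\vec u,b)$, and put $\vec z=X\vec u+bA\vec y$ and $s=\norm{\vec z}_2/\sqrt n$. The inner product of $\vec z$ with $A\vec r$ is
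\[
(A\vec r)^\top\vec z=\vec r^\top AX\vec u+b\,\vec r^\top A^2\vec y=b\,\vec r^\top\Delta\vec y+\vec e^\top(\vec u,b).
\]
Since $\norm{A\vec r}_2\le2\sqrt n$, the left side is at most $2sn$ in absolute value. With~\eqref{eq:diag} this gives
\[
\tau c\,|b|\le2s+\gamma/4.
\]
Next, $X\vec u=\vec z-bA\vec y$ and $\norm{A\vec y}_2\le\sqrt n$ give $\sqrt\lambda\norm{\vec u}_2\le s+|b|$. Using $\norm{\vec u}_2+|b|\ge1$ and $\tau,c,\lambda\le1$, we conclude that
\[
\gamma\le\tau c\sqrt\lambda\,\big(\norm{\vec u}_2+|b|\big)\le\tau c\,\big(s+2|b|\big)\le5s+\gamma/2.
\]
Hence $s\ge\gamma/10$.
\end{proof}

\subsection{Completing the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:logistic}]
We check the hypotheses of Lemma~\ref{lem:opt}, with $\mathcal U=\R^{d+1}$, from the formulas~\eqref{eq:derivs}. Lemma~\ref{lem:var} with $V=X$ and $W=A$ gives (i). Lemma~\ref{lem:curv} and the bound $\norm{(\vec x_i,(A\vec y)_i)}_2^2\le dM^2+1$ give (ii) with
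\[
\alpha=\frac{\gamma^2}{100\cosh^2H},\qquad L=dM^2+1,\qquad p=\frac{16K}{\gamma^2n}.
\]
None of $K,\alpha,L,R$ depends on $n$. So $p'=O_d(1/n)$, which is less than $\delta/2$ for large $n$, and Lemma~\ref{lem:opt} yields the statements on existence, error and number of steps. Each step evaluates $\nabla f(w)=\frac1n\sum_i(\tanh h_i(w)-y_i)\,(\vec x_i,(A\vec y)_i)$ and clips $d+1$ coordinates, which takes time $O(dn)$.
\end{proof}

\section{Linear Regression with Dependent Observations}\label{sec:linear}

In this section $\lesssim$ and $\asymp$ hide positive factors that depend only on the constants of Table~\ref{table}, and not on $n$ or $d$. The bounds on $D+\beta A$ extend to $|\beta|\le B$ by continuity, and at $\beta=0$ they apply to $D$ itself.

\subsection{The Model and Its Reparametrization}

We observe $\vec y\sim\mathcal N\big(X\theta_0,(D+\beta_0A)^{-1}\big)$. Following~\cite{DDP19}, we treat the product $\beta\theta$ as a free parameter $\kappa\in\R^d$. Write $\nu=(\theta,\kappa)$ and $w=(\nu,\beta)$, let $Z=[\,DX\ \ AX\,]\in\R^{n\times2d}$, and consider the exponential family
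\[
p_w(\vec y)\propto\exp\Big(-\tfrac12\vec y^\top D\vec y+w^\top T(\vec y)\Big),\qquad T(\vec y)=\Big(Z^\top\vec y,\ -\tfrac12\vec y^\top A\vec y\Big),
\]
on the open convex set $\mathcal U=\{w:D+\beta A\succ0\}$. Completing the square shows that $p_w$ is the density of $\mathcal N(\mu,\Sigma)$, where $\Sigma=(D+\beta A)^{-1}$ and $\mu=\Sigma Z\nu$. The true law therefore corresponds to $w_0=(\theta_0,\beta_0\theta_0,\beta_0)$, which is an interior point of
\[
\BB=[-\Theta,\Theta]^d\times[-B\Theta,B\Theta]^d\times[-B,B]\subset\mathcal U.
\]
The maximum likelihood estimate (MLE) $\hat w=(\hat\theta,\hat\kappa,\hat\beta)$ minimizes $f(w)=-\frac1n\ln p_w(\vec y)$ over $\mathcal U$.

\begin{theorem}[Linear Regression]\label{thm:linear}
Assume the linear column of Table~\ref{table}. With probability $1-O_d(1/n)$, the MLE exists and is unique, and $O_d(\ln n)$ steps of PGD, each taking polynomial time, compute it to within $1/\sqrt n$. For each $\delta>0$ and all large $n$, with probability at least $1-\delta$,
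\[
\norm{\hat w-w_0}_2\lesssim\frac{d^{3/2}}{\sqrt{\delta n}}.
\]
\end{theorem}

\subsection{Consistency of the Likelihood Estimate}

Differentiating the normalizing constant gives, as in any exponential family,
\begin{equation}\label{eq:expfam}
\nabla f(w)=\tfrac1n\big(\E_wT-T(\vec y)\big),\qquad\nabla^2f(w)=\tfrac1n\mathrm{Cov}_w(T).
\end{equation}
Thus $f$ is convex, and its Hessian does not depend on the sample.

\begin{lemma}[Bounding the Hessian]\label{lem:hess}
For all $w\in\BB$ and $\vec v=(\vec u,b)\in\R^{2d}\times\R$,
\[
\norm{\vec v}_2^2/d\ \lesssim\ \vec v^\top\nabla^2f(w)\,\vec v\ \lesssim\ \norm{\vec u}_2^2+d\,b^2.
\]
\end{lemma}

\begin{proof}
We first show that $\norm{Z\vec u}_2\asymp\sqrt n\norm{\vec u}_2$. Write $Z\vec u=DX\vec u_1+AX\vec u_2$. The upper bound follows from $\norm X_2\lesssim\sqrt n$. For the lower bound, $P$ is an orthogonal projection with $PDX=0$, so
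\begin{align*}
\sqrt n\norm{\vec u_2}_2&\lesssim\norm{PAX\vec u_2}_2=\norm{PZ\vec u}_2\le\norm{Z\vec u}_2,\\
\sqrt n\norm{\vec u_1}_2&\lesssim\norm{DX\vec u_1}_2\le\norm{Z\vec u}_2+\norm{AX\vec u_2}_2\lesssim\norm{Z\vec u}_2.
\end{align*}

A sample from $p_w$ has the form $\mu+\Sigma^{1/2}\xi$ with $\xi\sim\mathcal N(0,I)$. At this point $\vec v^\top T$ equals a constant plus
\[
\xi^\top\Sigma^{1/2}(Z\vec u-bA\mu)-\tfrac b2\,\xi^\top\Sigma^{1/2}A\Sigma^{1/2}\xi.
\]
For a symmetric matrix $N$, diagonalizing $N$ shows that $\mathrm{Var}(\xi^\top\vec a+\xi^\top N\xi)=\norm{\vec a}_2^2+2\norm N_F^2$. The eigenvalues of $\Sigma$ lie in $[\rho,\rho^{-1}]$, and $cn\le\norm A_F^2\le n\norm A_2^2$. Hence $q:=\vec v^\top\nabla^2f(w)\,\vec v$ satisfies
\[
q=\frac1n\big\|\Sigma^{1/2}(Z\vec u-bA\mu)\big\|_2^2+\frac{b^2}{2n}\big\|\Sigma^{1/2}A\Sigma^{1/2}\big\|_F^2\ \asymp\ \frac1n\norm{Z\vec u-bA\mu}_2^2+b^2.
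\]
On $\BB$ we have $\norm{A\mu}_2^2\lesssim\norm{Z\nu}_2^2\lesssim dn$, which gives the upper bound on $q$. For the lower bound, $b^2\lesssim q$ and
\[
\norm{\vec u}_2^2\lesssim\frac1n\norm{Z\vec u}_2^2\lesssim\frac1n\norm{Z\vec u-bA\mu}_2^2+d\,b^2\lesssim d\,q.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Lemma~\ref{lem:hess} gives hypothesis (ii) of Lemma~\ref{lem:opt} with $p=0$, $\alpha\asymp1/d$ and $L\asymp d$. By~\eqref{eq:expfam} and the upper bound of Lemma~\ref{lem:hess}, summed over the $2d+1$ coordinate vectors,
\[
\E\norm{\nabla f(w_0)}_2^2=\frac1{n^2}\,\mathrm{tr}\,\mathrm{Cov}_{w_0}(T)=\frac1n\,\mathrm{tr}\,\nabla^2f(w_0)\lesssim\frac dn.
\]
This is hypothesis (i) with $K\asymp d$, so Lemma~\ref{lem:opt} applies with $p'=O_d(1/n)$. Each step takes polynomial time because $\E_wT=\big(Z^\top\mu,\ -\frac12\mathrm{tr}(A\Sigma)-\frac12\mu^\top A\mu\big)$.
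\end{proof}

\section{Projected Gradient Descent Analysis}\label{sec:pgd}

Let $\Pi$ be the Euclidean projection onto $\BB$. It is $1$-Lipschitz, and for a box it clips each coordinate. PGD starts at any point of $\BB$ and iterates the map
\[
\Phi(w)=\Pi\big(w-\nabla f(w)/L\big).
\]

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
By Markov's inequality, with probability at least $1-p'$ the Hessian bounds in (ii) hold and $\norm{\nabla f(w_0)}_2<\alpha R$. Assume that this event holds.

On the convex set $\BB$, the Jacobian $I-\nabla^2f/L$ of the gradient step has norm at most $1-\alpha/L$. So $\Phi$ is a $(1-\alpha/L)$-contraction of $\BB$. It has a fixed point $\hat w$, and the $t$-th iterate is within $e^{-\alpha t/L}\,\mathrm{diam}\,\BB$ of $\hat w$. This gives the number of steps. Furthermore,
\[
\norm{\hat w-w_0}_2\le\norm{\Phi(\hat w)-\Phi(w_0)}_2+\norm{\Phi(w_0)-\Pi(w_0)}_2\le\Big(1-\frac\alpha L\Big)\norm{\hat w-w_0}_2+\frac{\norm{\nabla f(w_0)}_2}L,
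\]
and therefore
\begin{equation}\label{eq:dist}
\norm{\hat w-w_0}_2\le\norm{\nabla f(w_0)}_2/\alpha<R.
\end{equation}
Thus $\hat w$ is an interior point of $\BB$. As $\Pi$ sends points outside $\BB$ to the boundary, $\Phi(\hat w)=\hat w$ forces $\nabla f(\hat w)=0$. By convexity $\hat w$ minimizes $f$ on all of $\mathcal U$. It is the only minimizer, since the minimizers form a convex set and $f$ is strictly convex near $\hat w$.

Finally, Markov's inequality gives $\norm{\nabla f(w_0)}_2^2\le2K/(\delta n)$ except with probability at most $\delta/2$. With~\eqref{eq:dist}, this proves the error bound.
\end{proof}

\begin{remark}[Stopping Rule and Step Size]
The algorithms in~\cite{DDP19} stop when the gradient has norm at most $1/\sqrt n$. On the event above, $\alpha\norm{w-\hat w}_2\le\norm{\nabla f(w)}_2\le L\norm{w-\hat w}_2$ for all $w\in\BB$. So this rule also stops after $O_d(\ln n)$ steps, within $O_d(1/\sqrt n)$ of $\hat w$. For the logistic model, \cite{DDP19} prints the step size $(d\Theta^2+1)^{-1/2}$. We use the reciprocal of the smoothness bound $dM^2+1$, as the convergence theorem quoted there prescribes.
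\end{remark}

\end{document}
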